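# Bayesian Optimisation under Invariant Priors: Where the Optimum Lies and What It Costs to Find

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging a kernel over a finite group is the standard way to tell a Bayesian optimisation (BO) algorithm that its objective is invariant. We ask where a Gaussian process with such a kernel attains its maximum, and how many queries it takes to get close to that value. For Matérn kernels with smoothness $\nu>2$ and lengthscale $l\to0$, we show that the stabiliser of the maximiser is a smallest subgroup $H$ maximising $|H|\dim\mathrm{Fix}(H)$. Under the full permutation group in dimension $d\ge3$, all coordinates of the maximiser are therefore exactly equal, with probability tending to one. The same holds at any fixed lengthscale as $d\to\infty$. We then determine the Bayesian sample complexity up to constant factors. For a permutation group with $m$ orbits on the coordinates it is $l^{-m+o(1)}$, compared with $l^{-d+o(1)}$ without invariance. In the average case, a finite group can thus lower the dimension of the problem. Finally, we find the exact amount of non-invariance at which the optimum leaves the diagonal.

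## 1 Introduction

Many expensive design problems involve interchangeable parts, such as identical sensors, access points or heating launchers in a fusion reactor. Relabelling the parts does not change the objective. Brown, Cioba and Bogunovic [1] exploit this by averaging the kernel of a Gaussian process (GP) over the symmetry group $G$. Their worst-case upper bound on sample complexity improves by a power of $|G|$, reflecting the fact that one observation is informative about a whole orbit.

The averaged kernel also defines a prior, which [1] uses both to guide the search and to generate test problems. This prior says more than that the objective is invariant. A point fixed by a subgroup $H$ has about $|H|$ times the variance of a typical point. Symmetric points are thus more likely to take extreme values, but they form a set of measure zero. Which effect wins, and what does the answer mean for the cost of optimisation?

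We answer both questions for every finite orthogonal group. Often the symmetric points win outright. A permutation-invariant Matérn prior with a short lengthscale predicts that the best design puts all the interchangeable parts in the same place.

### 1.1 Related work

**Invariant kernel methods.** Group-averaged kernels were developed in [2, 3]. In regression, a finite group multiplies the effective sample size, whereas a reduction in dimension requires a continuous group [4, 5]. The worst-case BO bounds of [1] likewise keep their exponent in the accuracy when $G$ is finite. Dorn et al. [6] study quotients by free actions, which have no symmetric points. Bardou et al. [7] observe in an example that averaging concentrates covariance near the origin, and propose a different kernel.

**Symmetry of optima.** Wales [8] argued heuristically that symmetric clusters have more variable energies, and so are over-represented among the extremes. A similar mechanism appears in [9]. The variance heuristic behind this paper is theirs. Schneider [10] reports that the deepest critical points of several invariant landscapes have the largest stabilisers, and offers a geometric explanation. We know of no earlier theorem identifying the stabiliser of the maximiser of an invariant GP.

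**Extremes of Gaussian fields.** We use the classical asymptotics for stationary fields [11, 12]. It is also classical that a high peak resembles the covariance function [13]. Our proofs borrow covariance tapering from spatial statistics [14], and the idea of counting what an algorithm reveals from [15].

**Bayesian regret.** The usual bounds for objectives drawn from a GP go through the information gain [16]. Wüthrich et al. [17] consider domains that are large compared with the budget. We work in a large-domain regime too, and obtain the exact order of the sample complexity.

### 1.2 Contributions

- We give a rule for the stabiliser of the maximiser under any finite orthogonal group (Theorem 1). It includes the second-order term that breaks ties between subgroups.
- For interchangeable blocks, we show that the maximiser lies on the diagonal, with constants independent of the number of blocks (Theorem 2).
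- We prove matching upper and lower bounds on the Bayesian sample complexity (Theorems 3 and 4). The lower bound holds even without observation noise.
- We locate a sharp threshold in the quasi-invariant model of [1], and show that normalising the kernel removes the preference for symmetry (Proposition 1).

## 2 Problem statement

Let $G\le O(d)$ be finite, and let $\mathcal X\subset\mathbb R^d$ be a $G$-invariant compact convex set with non-empty interior. A lengthscale $l$ on $\mathcal X$ is equivalent to a unit lengthscale on $\mathcal X_L=L\mathcal X$, where $L=1/l$. We use the second description.

The base kernel is the Matérn kernel $k(x,x')=\kappa(\|x-x'\|)$ with smoothness $\nu>2$, which includes the choice $\nu=5/2$ of [1]. It is a mixture of Gaussian kernels:
$$\kappa(r)=\mathbb E\,e^{-Wr^2/2},\qquad 1/W\sim\mathrm{Gamma}(\text{shape }\nu,\ \text{rate }\nu).\tag{1}$$
Define
$$S_Gg=\frac1{|G|}\sum_{\sigma\in G}g\circ\sigma,\qquad k_G(x,x')=\frac1{|G|}\sum_{\sigma\in G}k(\sigma x,x').$$
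By [1, Proposition 1], $S_G$ is the orthogonal projection of the reproducing kernel Hilbert space $\mathcal H_k$ onto its invariant functions, and this subspace is $\mathcal H_{k_G}$. The objective is $f\sim\mathcal{GP}(0,k_G)$. Equivalently, $f=S_GF$ with $F\sim\mathcal{GP}(0,k)$.

The learner chooses points $x_t\in\mathcal X_L$ adaptively and observes $f(x_t)+\zeta_t$. The noise variables are centred, $\tau$-sub-Gaussian with $\tau\ge0$, and independent of each other and of $f$. After at most $T$ queries the learner reports $\hat x\in\mathcal X_L$. The *Bayesian sample complexity* $T^*(\epsilon,\delta)$ is the least $T$ for which some learner achieves
$$\mathbb P\Big(\max_{\mathcal X_L}f-f(\hat x)\le\epsilon\Big)\ge1-\delta .$$
The probability includes the draw of $f$. We fix $\epsilon>0$ and $\delta\in(0,1)$ and let $L\to\infty$. Unless stated otherwise, constants $c,C>0$ may depend on everything except $L$.

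## 3 Optima and sample complexity under invariant priors

For a subgroup $H\le G$, let $V_H$ be its space of fixed points, and let $P_H=|H|^{-1}\sum_{h\in H}h$ be the orthogonal projection onto $V_H$. Put
$$m_H=\dim V_H,\qquad v_H=|H|/|G|,\qquad s=\max_{H\le G}m_Hv_H .$$
Call $H$ *leading* if $m_Hv_H=s$. Let $N$ be a leading subgroup of least order and $M$ one of greatest order.

Informally, $V_H$ offers about $L^{m_H}$ independent values of variance $v_H$, the largest of which is about $\sqrt{2m_Hv_H\log L}$. The leading subgroups win this first-order comparison.

### 3.1 The symmetry of the optimum

**Theorem 1 (Stabiliser of the maximiser).** *Let $t_L=\big(2s\log L+(s-v_N)\log\log L\big)^{1/2}$. As $L\to\infty$:*

1. *With probability at least $1-CL^{-c}$, the stabiliser of every maximiser of $f$ on $\mathcal X_L$ is a leading subgroup.*
2. *With probability tending to one, it is a leading subgroup of least order.*
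3. *The quantity $t_L(\max_{\mathcal X_L}f-t_L)$ is bounded in probability.*

*Proof.* See Appendix A.4. ∎

The symmetry in this theorem is exact. A variance comparison only places the maximiser near $V_H$. We show in addition that $f$ is strictly concave around every very high point, so averaging that point over its $H$-orbit can only improve it.

For permutation groups the rule has a closed form.

**Corollary 1 (Permutation groups).** *Let $G\le S_d$ permute the coordinates of $[0,1]^d$, and let $G_i$ be the subgroup fixing the index $i$. The leading subgroups are exactly those containing*
$$N=\langle G_1,\dots,G_d\rangle .$$
*Hence every maximiser has stabiliser $N$ with probability tending to one. Moreover $M=G$, and $m_M$ is the number of orbits of $G$ on $\{1,\dots,d\}$.*

*Proof.* The number of orbits of $H$ on the indices is $m_H$. By the orbit–stabiliser theorem, $m_H|H|=\sum_i|H\cap G_i|$. This sum is largest exactly when $H$ contains every $G_i$. ∎

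For $G=S_d$ with $d\ge3$ we get $N=G$, so the maximiser lies on the diagonal. One might suspect that this needs a lengthscale that is tiny in terms of $d$. In fact, the lengthscale may grow almost as fast as $\sqrt d$.

**Theorem 2 (Interchangeable blocks in any dimension).** *Let $G=S_n$, with $n\ge3$, permute the blocks of $\mathcal X=([0,1]^p)^n$, and put $\Lambda=L\sqrt n=\sqrt n/l$. There are $c,C>0$ depending only on $\nu$ and $p$ such that, for all $n\ge3$ and $L>0$,*
$$\mathbb P(\text{some maximiser of }f\text{ has two unequal blocks})\le C\Lambda^{-c}\log n .$$

*Proof.* See Appendix A.5. ∎

### 3.2 Upper bounds on sample complexity

The maxima over different leading subspaces differ by $o(1)$. A learner with a fixed tolerance can therefore search the smallest one, $V_M$, even when the maximiser lies elsewhere. It does so by looking for the tails of high peaks on a coarse grid.

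**Algorithm 1 (Screen and refine).** The input is noisy access to a function $h$ on an $m$-dimensional cube of side $\ell$, and a large target level $u$.

1. Define $b$ by $\kappa(b\sqrt m)=u^{-1/4}$, and divide the cube into $J=\lceil\ell/b\rceil^m$ congruent subcubes, called boxes.
2. Query the centre of each box once. Keep the box if the observation is at least $\sqrt u$.
3. In each kept box, query every point of a grid of mesh $u^{-4}$ exactly $\lceil u^7\rceil$ times.
4. Report the grid point with the largest sample mean.

If no box is kept, or if step 3 would need more than $J$ queries, stop and report any point. The algorithm thus makes at most $2J$ queries.

Define
$$\mathcal T=\Big(\frac L{\log\log L}\Big)^{m_M}(\log L)^{\frac12\left(1-|N|/|M|\right)}\exp\Big(-\epsilon\sqrt{\frac{2m_M\log L}{v_M}}\Big).\tag{2}$$

**Theorem 3 (Upper bound).** *For large $L$, $T^*(\epsilon,\delta)\le C\mathcal T$. In the setting of Theorem 2 there is also a constant $C'$, independent of $n$ and $L$, such that whenever $\Lambda\ge C'(\log n)^{C'}$,*
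$$T^*(\epsilon,\delta)\le C'\Big(\frac\Lambda{\log\log\Lambda}\Big)^pe^{-\epsilon\sqrt{2p\log\Lambda}} .$$

*Proof.* See Appendix A.6. ∎

Taking $p=1$ and a fixed lengthscale, a draw from the permutation-invariant prior on $[0,1]^d$ can be optimised with $o(\sqrt d)$ noisy queries.

### 3.3 Lower bounds on sample complexity

**Theorem 4 (Lower bound).** *For large $L$, $T^*(\epsilon,\delta)\ge c\mathcal T$, even when $\tau=0$.*

*Proof.* See Appendix A.7. ∎

Hence $T^*(\epsilon,\delta)=\Theta(\mathcal T)$. The trivial group gives $L^{d+o(1)}$, whereas every transitive permutation group gives $L^{1+o(1)}$. In particular, the cyclic group of order $d$ gives the same exponent as the symmetric group of order $d!$.

The smaller factors in (2) have simple meanings. A top peak can be detected from a distance of order $\log\log L$. The power of $\log L$ reflects the slight height advantage of $V_N$ over $V_M$. The exponential factor accounts for the many peaks within $\epsilon$ of the best.

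## 4 Examples

### 4.1 Benchmark groups

Corollary 1 gives the following for the groups in the experiments of [1].

| Group | $d$ | Maximiser as $l\to0$ | $T^*$ |
|---|---|---|---|
| $S_2$ | 2 | trivial stabiliser | $l^{-1+o(1)}$ |
| $C_3$ | 3 | trivial stabiliser | $l^{-1+o(1)}$ |
| $S_6$ | 6 | all coordinates equal | $l^{-1+o(1)}$ |
| $S_4$ on four blocks of three | 12 | all blocks equal | $l^{-3+o(1)}$ |

In the first two rows, the diagonal and the bulk tie at first order. The bulk contains the maximiser, but the diagonal still contains $\epsilon$-optimal points.

The last row is the group used for the fusion problem in [1]. With a Matérn base kernel and a short lengthscale, the prior predicts that the best design repeats three launcher positions four times.

### 4.2 Extension: quasi-invariant and normalised kernels

Approximate symmetry is modelled in [1] by adding a non-invariant kernel. Call a point $x$ *generic* if $\|\sigma x-x\|\ge\sqrt L$ for every $\sigma\in G$ other than the identity $e$.

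**Proposition 1 (Removing the preference for symmetry).** *The following hold with probability tending to one.*

1. *Let $G=S_d$ act on $[0,1]^d$ with $d\ge3$, and let the kernel be $(1-\gamma)k_G+\gamma k$ with $\gamma\in[0,1]$. Put*
$$\gamma_c=\frac{(d-1)!-1}{d!-1}.$$
*If $\gamma<\gamma_c$, every maximiser is within $C\log L$ of the diagonal. If $\gamma>\gamma_c$, every maximiser is generic.*
2. *For any $G$, every maximiser is generic under the normalised kernel $k_G(x,x')/\sqrt{k_G(x,x)k_G(x',x')}$.*

*Proof.* See Appendix A.8. ∎

## 5 Limitations

The results describe the prior, and need not describe a given physical objective. The test functions of [1] are GP means fitted to finitely many prior values, so our theorems do not apply to them literally.

The constants are not explicit, and we have run no experiments. When leading subgroups of different orders exist, our bound on the losing ones decays only as a power of $\log L$. We do not treat $\nu\le2$, the squared exponential kernel or spherical domains. The lower bound is for a fixed group, and we have not proved a version uniform in $n$.

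## 6 Conclusion

Averaging a kernel encodes a belief about the symmetry of the optimum as well as that of the objective. We identified this belief for every finite orthogonal group and found the exact order of the resulting sample complexity. When the belief is right, it can reduce a $d$-dimensional search to a one-dimensional one. When it is unwanted, normalising the kernel removes it.

## A Proofs

### A.1 Gaussian tools

Write $k_x=k(x,\cdot)$, and let $\|\cdot\|_k$ be the norm of $\mathcal H_k$. For a closed ball $B$, put
$$\|g\|_B=\sup_B\big(|g|+\|\nabla^2g\|_{\rm op}\big).$$
Since $\nu>2$, we can fix $\alpha\in(0,1)$ with $\mathbb EW^{2+\alpha}<\infty$. The paths of $F$ are then $C^2$. The reproducing property and (1) give, in every dimension,
$$\|\phi\|_B\le\big(1+\sqrt{3\,\mathbb EW^2}\big)\|\phi\|_k\qquad(\phi\in\mathcal H_k).\tag{3}$$

We use four standard results. In the first two, $X$ is a continuous centred Gaussian process on a compact set, with variance at most $v$.

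**(G1) Concentration [18, 19].** The probability that $\max X$ exceeds its mean by more than $a$ is at most $e^{-a^2/(2v)}$. The same holds for lower deviations, and with the median in place of the mean.

**(G2) Dudley's bound [18].** If $\mathcal N(r)$ balls of radius $r$ in $L^2$ cover the variables $X(x)$, then $\mathbb E\max X\le C\int_0^{\sqrt v}\sqrt{\log\mathcal N(r)}\,dr$, with $C$ universal.

**(G3) Isoperimetry [19].** Suppose $\mathbb E\|f\|_B\le K$ and $a>0$. With probability at least $1-e^{-a^2/2}$, we can write
$$f=a\phi+g\ \text{ on }B,\qquad\phi\in\mathcal H_{k_G},\quad\|\phi\|_k\le1,\quad\|g\|_B\le2K .$$
This is Borell's inequality in $C^2(B)$ applied to the set $\{\|g\|_B\le2K\}$, which has probability at least $1/2$.

**(G4) Stationary extremes [11, Theorem 7.1; 12, Theorem 3.1].** Let $Z\sim\mathcal{GP}(0,k)$ on $\mathbb R^m$, with $m\ge1$. There is $c_m>0$ such that, as $u\to\infty$,
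$$\mathbb P\big(\max_{[0,1]^m}Z>u\big)\sim c_mu^{m-1}e^{-u^2/2}.$$
If also $c_m\ell^mu^{m-1}e^{-u^2/2}\to\lambda\in(0,\infty)$, then $\mathbb P(\max_{[0,\ell]^m}Z\le u)\to e^{-\lambda}$. The cited theorems apply after rescaling, because $\kappa(r)=1-cr^2+o(r^2)$ at zero and $\kappa$ decays exponentially.

### A.2 High points can be symmetrised

**Lemma 1 (Shape of a peak).** *For each $v\in(0,1]$ there are $\eta\in(0,1)$ and $R_1>0$, depending only on $\nu$ and $v$, with the following property. Let $v_H\ge v$, and suppose $\|\sigma x-x\|\ge R_1$ for all $\sigma\in G\setminus H$. Let $B$ be the unit ball about $x$. Suppose that a $G$-invariant function $f$ equals $a\phi+g$ on $B$, where $a>0$ and*
$$\phi\in\mathcal H_{k_G},\qquad\|\phi\|_k\le1,\qquad\|g\|_B\le\eta a,\qquad f(x)\ge(1-\eta)a\sqrt{v_H}.$$
*Then $\|x-P_Hx\|\le1$ and $f(P_Hx)\ge f(x)$. The last inequality is strict unless $x=P_Hx$.*

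*Proof.* Implied constants depend only on $\nu$ and $v$. Given $\eta$, choose $R_1$ so that $\|k_{x'}\|_B\le\eta$ whenever $\|x'-x\|\ge R_1$. By (1), this choice does not depend on $d$.

Put $\psi_G=S_Gk_x$ and $\psi_H=S_Hk_x$. Then $\|\psi_G-v_H\psi_H\|_B\le\eta$, and
$$\|\psi_G\|_k^2=\psi_G(x)\le v_H\psi_H(x)+\eta\le v_H+\eta,\qquad\langle\phi,\psi_G\rangle=\phi(x)\ge\sqrt{v_H}-2\eta .$$
Expanding the square gives $\|\phi-\psi_G/\sqrt{v_H}\|_k^2=O(\eta)$. By Cauchy–Schwarz, the same two inequalities give $\psi_H(x)\ge1-O(\eta)$. As $S_H$ is an orthogonal projection,
$$\|k_x-\psi_H\|_k^2=1-\psi_H(x)=O(\eta).$$
Combining these estimates with (3) yields $\|f/a-\sqrt{v_H}\,k_x\|_B=O(\sqrt\eta)$.

At distance $r$ from $x$, (1) gives $\nabla^2k_x\preceq-\mathbb E[W(1-Wr^2)e^{-Wr^2/2}]\,I$. Since $\mathbb EW>1$, there is $\rho=\rho(\nu)\in(0,1)$ with $\nabla^2k_x\preceq-I/2$ for $r\le\rho$. For small $\eta$, the function $f$ is therefore strictly concave on the ball of radius $\rho$ about $x$.

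For $h\in H$,
$$2-2\kappa(\|hx-x\|)=\|k_{hx}-k_x\|_k^2\le4\|k_x-\psi_H\|_k^2=O(\eta).$$
So for small $\eta$ the orbit $Hx$ lies in that ball. Its average is $P_Hx$, and $f$ is constant on it. Jensen's inequality finishes the proof. ∎

Define
$$A_H=\{x\in\mathcal X_L:\ \|x-P_Hx\|\le|G|\log L,\ \ \|\sigma x-x\|\ge\log L\ \ \forall\sigma\notin H\},$$
$$U_H=\{x\in V_H\cap\mathcal X_L:\ \|\sigma x-x\|\ge\tfrac12\log L\ \ \forall\sigma\notin H\}.$$
Points of $U_H$ have stabiliser exactly $H$.

The sets $A_H$ cover $\mathcal X_L$. Indeed, given $x$, let $H$ be generated by the elements that move $x$ by less than $\log L$. Every element of $H$ is a product of at most $|G|$ of these, so it moves $x$ by at most $|G|\log L$. Hence $x\in A_H$.

Each $A_H$ can be covered by $L^{m_H+o(1)}$ unit balls, and $k_G(x,x)\le v_H+\kappa(\log L)$ on $A_H$.

**Lemma 2 (High points).** *There is $\beta\in(0,1)$ such that, for large $L$, the following holds with probability at least $1-L^{-\beta}$. For every $x\in\mathcal X_L$ with $f(x)\ge(1-\beta)\sqrt{2s\log L}$, some leading $H$ satisfies*
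$$P_Hx\in U_H,\qquad\|x-P_Hx\|\le1,\qquad f(P_Hx)\ge f(x).$$
*The last inequality is strict unless $x=P_Hx$.*

*Proof.* Since $f=S_GF$ and $F$ is stationary and isotropic, one constant $K$ bounds $\mathbb E\|f\|_B$ for all balls of radius 2. For each $H$, double the radii of the balls covering $A_H$, and apply (G3) with $a_H^2=2(m_H+2\beta)\log L$. The total failure probability is at most $L^{-2\beta+o(1)}$. Assume that there is no failure.

If $H$ is not leading, then on $A_H$
$$f\le a_H\sqrt{v_H+o(1)}+2K<(1-\beta)\sqrt{2s\log L},$$
provided $\beta$ is small and $L$ is large. So $x\in A_H$ for a leading $H$.

Take $\eta$ from Lemma 1 with $v=1/|G|$. Decrease $\beta$ so that $(1-\beta)^2m_H\ge(1-\eta)^2(m_H+2\beta)$ for all leading $H$. Lemma 1 then applies for large $L$. Finally, $P_Hx\in\mathcal X_L$ by convexity, and each $\sigma\notin H$ moves $P_Hx$ by at least $\log L-2$. ∎

### A.3 Reduction to finite range

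**Lemma 3 (Tapering).** *For large $R$, we have $k=k^R+\tilde k$ for stationary isotropic positive semidefinite kernels $k^R$ and $\tilde k$. The kernel $k^R$ vanishes at distances at least $R$, and $Ce^{-cR}k-\tilde k$ is positive semidefinite.*

*Proof.* Regard $k$ as a function on $\mathbb R^d$. Its Fourier transform $\hat k$ is proportional to $(2\nu+\|\omega\|^2)^{-\nu-d/2}$. Let $\chi$ be a smooth radial cutoff equal to 1 within radius $R-1$ and to 0 beyond radius $R$, with derivatives bounded uniformly in $R$.

Away from zero, $k$ is smooth and its derivatives decay exponentially. So the derivatives of $(1-\chi)k$ up to any fixed order have $L^1$ norm at most $Ce^{-cR}$. The Fourier transform of $(1-\chi)k$ is therefore at most $\theta\hat k$ in absolute value, with $\theta=Ce^{-cR}<1$.

Set $k^R=\chi k/(1+\theta)$. Its transform lies between $\frac{1-\theta}{1+\theta}\hat k$ and $\hat k$. The transform of $\tilde k=k-k^R$ thus lies between $0$ and $2\theta\hat k$. ∎

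Fix $R=C_1\log\log L$, with $C_1$ so large that $2\theta\le(\log L)^{-4}$. Write $F=F^R+\Delta$, where the summands are independent and have kernels $k^R$ and $\tilde k$. Put $f^R=S_GF^R$.

By (G2), the expected maximum of $|\Delta|$ on a ball of radius $O(L)$ is $O((\log L)^{-3/2})$. By (G1), that maximum exceeds $1/\log L$ with probability at most $L^{-2d}$ for large $L$. In particular,
$$\mathbb P\big(\max_{\mathcal X_L}|f-f^R|>1/\log L\big)\le L^{-2d}.\tag{4}$$

Call a set $A\subset V_H$ of diameter $O(L)$ *separated* if $\mathrm{dist}(\sigma A,A)\ge R$ for all $\sigma\notin H$. On such a set, the kernel of $f^R$ is exactly $v_Hk^R$. Adding an independent copy of $\Delta$ to $f^R/\sqrt{v_H}$ gives a process $Z\sim\mathcal{GP}(0,k)$ on $A$ with
$$\mathbb P\big(\sup_A|f^R-\sqrt{v_H}\,Z|>1/\log L\big)\le L^{-2d}.\tag{5}$$
We use two kinds of separated set.

*Large cubes.* Let $H$ be leading or trivial. No $\sigma\notin H$ fixes all of $V_H$. For leading $H$ this is because $\langle H,\sigma\rangle$ would otherwise have the same fixed space and larger order. Also $V_H$ meets the interior of $\mathcal X$, by convexity. Hence some interior point $x_0$ has stabiliser exactly $H$. For small $c_0$ and large $L$, a cube $D_H\subset V_H$ of side $c_0L$ centred at $Lx_0$ is separated and contained in $\mathcal X_L$.

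*Cells.* For leading $H$, tile $V_H$ by unit cubes, and call those that meet $U_H$ the *$H$-cells*. There are $O(L^{m_H})$ of them, and each is separated for large $L$. Put
$$\pi_H(a)=(a/\sqrt{v_H})^{m_H-1}e^{-a^2/(2v_H)}.$$
By (5) and (G4), for every $H$-cell $Q$ and $a=t_L+O(1)$,
$$\mathbb P\big(\max_Qf^R\ge a\big)\le C\pi_H(a).\tag{6}$$

To evaluate $\pi_H$, fix $\epsilon\ge0$ and $\xi\in\mathbb R$, and let $a=t_L-\epsilon+\xi/t_L+O(1/\log L)$. Then
$$a^2=t_L^2-2\epsilon\sqrt{2s\log L}+\epsilon^2+2\xi+o(1).$$
For leading $H$ we have $s=m_Hv_H$, and so
$$\pi_H(a)\sim c_{H,\epsilon}\,e^{-\xi/v_H}\,L^{-m_H}(\log L)^{-\frac12(1-|N|/|H|)}\exp\Big(\epsilon\sqrt{\frac{2m_H\log L}{v_H}}\Big),\tag{7}$$
where $c_{H,\epsilon}>0$ does not depend on $\xi$.

### A.4 Proof of Theorem 1: stabiliser of the maximiser

Apply (4), (5) and (G4) on $D_N$, using (7) with $\epsilon=0$. This gives
$$\limsup_{L\to\infty}\mathbb P\big(\max_{\mathcal X_L}f<t_L+\xi/t_L\big)\le\exp(-ce^{-\xi/v_N}),\tag{8}$$
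with $c$ independent of $\xi$. The right side tends to zero as $\xi\to-\infty$.

In particular, the median of $\max f$ is at least $t_L-o(1)$. By (G1), $\max f\ge(1-\beta)\sqrt{2s\log L}$ with probability at least $1-L^{-c}$. On this event and that of Lemma 2, a maximiser $x$ cannot satisfy $f(P_Hx)>f(x)$. Hence $x=P_Hx\in U_H$ for a leading $H$. This proves part 1.

For leading $H$, sum (6) over the $H$-cells and use (4) and (7). For fixed $\xi$ and large $L$,
$$\mathbb P\big(\max_{U_H}f\ge t_L+\xi/t_L\big)\le Ce^{-\xi/v_H}(\log L)^{-\frac12(1-|N|/|H|)}+L^{-2d},\tag{9}$$
with $C$ independent of $\xi$. If $|H|>|N|$, the right side tends to zero for every $\xi$. Together with (8) and part 1, this proves part 2.

Part 3 follows from (8) as $\xi\to-\infty$, and from (9) and part 1 as $\xi\to+\infty$. ∎

### A.5 Proof of Theorem 2: interchangeable blocks

In this section constants depend only on $\nu$ and $p$. By Corollary 1, $G$ is the only leading subgroup. Part 1 of Theorem 1 thus covers any bounded range of $n$, and we may assume $n\ge n_0$ for a large constant $n_0$. We may also assume that $\Lambda$ is large and that $\log\log n\le c_1\log\Lambda$ for a small constant $c_1$. Otherwise the claimed bound is at least one for suitable $c$ and $C$.

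Write $x=y+z$ with $y\in V_G$ and $z\in V_G^\perp$. The diagonal $V_G\cap\mathcal X_L$ is a $p$-dimensional cube of side $\Lambda$, and $k_G=k$ on it. Throughout $\mathcal X_L$ we have $\|z\|\le\Lambda\sqrt p$.

**Step 1: splitting the process.** Let $\mathrm{Exp}(z)=\bigoplus_{j\ge0}z^{\otimes j}/\sqrt{j!}$, and let $\sigma$ be uniform on $S_n$. For complex $x$, with $x\cdot x$ the bilinear square, define the entire map
$$\Phi(x)=e^{-x\cdot x/2}\,\mathrm{Exp}(y)\otimes\mathbb E_\sigma\mathrm{Exp}(\sigma z).$$
For real arguments, $\langle\Phi(x),\Phi(x')\rangle=\mathbb E_\sigma e^{-\|\sigma x-x'\|^2/2}$. Split $\Phi=\Phi_0\oplus\Phi_1$, where $\Phi_0$ keeps the term $j=0$ of the last factor.

Let $Y=\langle\sigma z,z\rangle$, with the Hermitian inner product. The blocks $z_i$ sum to zero, so $\mathbb EY=0$. The variance formula for permutation statistics [20] gives
$$\mathbb E|Y|^2=\frac1{n-1}\sum_{i,j}|\langle z_i,z_j\rangle|^2\le\frac{\|z\|^4}{n-1}.$$
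Since $|Y|\le\|z\|^2$, we have $|e^Y-1-Y|\le|Y|^2\|z\|^{-4}e^{\|z\|^2}$ for $z\ne0$. Therefore
$$\|\Phi_1(x)\|^2=e^{-\mathrm{Re}(x\cdot x)+\|y\|^2}\,\mathbb E(e^Y-1-Y)\le\frac{e^{2\|\mathrm{Im}\,x\|^2}}{n-1}.$$
By Cauchy's estimates, at real points all derivatives of $\Phi_1$ of order at most three, in unit directions, have norm at most $C/\sqrt n$.

Put $\Psi_i(x)=\Phi_i(\sqrt Wx)$, viewed as a square-integrable function of $W$. By (1), we can write $f=f_0+f_1$, where $f_0$ and $f_1$ are independent GPs with feature maps $\Psi_0$ and $\Psi_1$. The derivative bounds give
$$\|\Psi_1(x)\|\le\frac2{\sqrt n},\qquad\|\Psi_1(x)-\Psi_1(x')\|\le\frac C{\sqrt n}\|x-x'\|.\tag{10}$$
For unit vectors $\theta,\theta'$ they also give $\|\partial_\theta^2\Psi_1(x)\|\le C/\sqrt n$ and
$$\|\partial_\theta^2\Psi_1(x)-\partial_{\theta'}^2\Psi_1(x')\|\le\frac C{\sqrt n}\big(\|x-x'\|^\alpha+\|\theta-\theta'\|\big).\tag{11}$$
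Here we used $W\min(1,r\sqrt W)\le W^{1+\alpha/2}r^\alpha$.

The other part has the form $f_0(x)=\tilde f_0(y,\|z\|)$, where $\tilde f_0$ is the GP on $\mathbb R^{p+1}$ with kernel
$$\mathbb E\,e^{-W(\|y-y'\|^2+r^2+r'^2)/2}.$$
Its law does not depend on $n$. It is stationary in $y$ and even in $r$. It has $C^2$ paths and a globally Lipschitz feature map.

**Step 2: local norms.** Let $B$ be a ball of fixed radius centred on the diagonal. We claim that $\mathbb E\|f\|_B$ is bounded independently of $n$.

For $f_1$, apply (G2) to $\pm f_1(x)$ and $\pm\partial_\theta^2f_1(x)$, for $x\in B$ and unit $\theta$. By (10), (11) and volumetric covering in $\mathbb R^{np}$, we have $\log\mathcal N(\rho/\sqrt n)\le Cn\log(C/\rho)$. The standard deviations are at most $C/\sqrt n$, so the Dudley integral is bounded.

The Hessian of $f_0$ is the direct sum of the Hessian of $\tilde f_0$ and the multiple $r^{-1}\partial_r\tilde f_0$ of the identity. By evenness, $|r^{-1}\partial_r\tilde f_0|$ is at most the supremum of $|\partial_r^2\tilde f_0|$ on the corresponding ball in $\mathbb R^{p+1}$. The claim follows.

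**Step 3: spread-out points have small variance.** Let $\mu\in[0,L]^p$ be a coordinatewise median of the blocks $x_i$, and put
$$\mathrm{sp}(x)=\sum_i\min(\|x_i-\mu\|^2,1).$$
We show that
$$k_G(x,x)\le Ce^{-c\sqrt{\mathrm{sp}(x)}}.\tag{12}$$

For some coordinate $j\le p$ and some sign, the numbers $a_i=\pm(x_{ij}-\mu_j)$ and the set $I=\{i:a_i>0\}$ satisfy $\sum_{i\in I}\min(a_i^2,1)\ge\mathrm{sp}(x)/(2p)$. Also $|I|\le n/2$.

If $i\in I$ and $\sigma(i)\notin I$, then $\|x_{\sigma(i)}-x_i\|\ge a_i$. With $b_i=e^{-Wa_i^2/2}$, it follows that
$$e^{-W\|\sigma x-x\|^2/2}\le\prod_{i\in I}\big(b_i+(1-b_i)\mathbf 1\{\sigma(i)\in I\}\big).$$
Expand the product, and use $\mathbb P(\sigma(I')\subset I)\le2^{-|I'|}$ for every $I'\subset I$. The average over $\sigma$ is at most
$$\prod_{i\in I}\frac{1+b_i}2\le e^{-c\min(W,1)\,\mathrm{sp}(x)}.$$
Now split according to whether $W\le\mathrm{sp}(x)^{-1/2}$. Since $1/W$ has an exponential tail, (12) follows.

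**Step 4: points far from the diagonal.** We first cover $\Psi_1(\mathcal X_L)$ at radius $\rho/\sqrt n$, for $0<\rho\le2$. Put $q=\lceil C\log^2(2n/\rho)\rceil$. By (12), one ball about zero covers all points with $\mathrm{sp}(x)>q$.

If $\mathrm{sp}(x)\le q$, at most $q$ blocks are at distance at least 1 from $\mu$. As $\Psi_1$ is invariant, we may place them among the first $\min(q,n)$ blocks. The remaining blocks together differ from $(\mu,\dots,\mu)$ by a vector of norm at most $\sqrt q$. Specify that vector to precision $c\rho$, and specify $\mu$ and each of the first blocks to precision $c\rho/\sqrt n$. By (10),
$$\log\mathcal N(\rho/\sqrt n)\le p(q+1)\log(C\Lambda/\rho)+np\log(Cq/\rho).$$
Hence (G2) gives
$$\mathbb E\max_{\mathcal X_L}f_1\le C\frac{\log n}{\sqrt n}\sqrt{\log\Lambda}+C\sqrt{\log\log n}.$$

On the set $\{x\in\mathcal X_L:\|z\|\ge r_0\}$, the process $f_0$ has variance at most $\kappa(r_0)$ and covering numbers $\mathcal N(\rho)\le(C\Lambda/\rho)^{p+1}$. Its expected maximum there is at most $C\sqrt{\kappa(r_0)\log\Lambda}+C$.

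Choose $r_0$ and $n_0$ large and $c_1$ small. The expected maximum of $f$ on this set is then at most $\frac14\sqrt{2p\log\Lambda}$. By (G1), that maximum is at most $\frac12\sqrt{2p\log\Lambda}$ with probability at least $1-\Lambda^{-c}$.

**Step 5: points near the diagonal.** Take $\eta$ from Lemma 1 with $v=1$. Choose $\beta\in(0,\frac12)$ with $(1-\beta)^2p\ge(1-\eta)^2(p+2\beta)$. By (G4) and (G1) on the diagonal, $\max f\ge(1-\beta)\sqrt{2p\log\Lambda}$ with probability at least $1-\Lambda^{-c}$. On this event and that of Step 4, every maximiser has $\|z\|<r_0$.

Take a 1-net of the diagonal with $O(\Lambda^p)$ points. Apply (G3) with $a^2=2(p+2\beta)\log\Lambda$ to the balls of radius $r_0+2$ about these points. By Step 2, $K$ does not depend on $n$, and the total failure probability is $O(\Lambda^{-2\beta})$.

The unit ball about any maximiser $x$ lies inside one of these balls. Lemma 1 with $H=G$ now gives $x=P_Gx$. ∎

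### A.6 Proof of Theorem 3: upper bound on sample complexity

**Lemma 4 (Analysis of Algorithm 1).** *Fix $m\ge1$ and $\lambda>0$. Let $u\to\infty$, and define $\ell$ by $c_m\ell^mu^{m-1}e^{-u^2/2}=\lambda$. Let $Z\sim\mathcal{GP}(0,k)$ on $[0,\ell]^m$, and suppose $\sup|h-Z|\le Cu^{-2}$ with probability $1-o(1)$. Suppose the noise is independent of $(h,Z)$ and has a fixed sub-Gaussian constant. Then Algorithm 1 uses $O((\ell/\log u)^m)$ queries, and*
$$\mathbb P\big(h(\hat x)\ge u-1/u\big)\ge1-e^{-\lambda}-o(1).$$

*Proof.* Since $-\log\kappa(r)\sim r\sqrt{2\nu}$, we have $b=\Theta(\log u)$. This gives the query count. We work on the event $\sup|h-Z|\le Cu^{-2}$.

A box is kept only if $Z$ plus the noise at its centre is at least $\sqrt u-1$. This has probability at most $e^{-cu}$. Refining one box takes a number of queries polynomial in $u$. By Markov's inequality, step 3 needs more than $J$ queries with probability $o(1)$.

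Next we show that high peaks pass the screening. Let $D$ be a box with centre $x_0$, and put $\rho=u^{-1/4}$. On $D$ we have $k(x,x_0)\ge\rho$, so $Z(x)-\rho Z(x_0)$ has variance at most $1-\rho^2$. Its expected maximum on $D$ is $O(\sqrt{\log b})$. By (G1), for large $u$,
$$\mathbb P\big(\max_DZ\ge u,\ Z(x_0)\le2\sqrt u\big)\le\exp\Big(-\frac{(u-3u^{1/4})^2}{2(1-u^{-1/2})}\Big)\le e^{-u^2/2-u^{3/2}/4}.$$
There are $O(e^{u^2/2})$ boxes, so with probability $1-o(1)$ this event occurs for none of them.

By (G4), $\max Z\ge u$ with probability $1-e^{-\lambda}-o(1)$. The first box containing a maximiser of $Z$ then has $Z(x_0)>2\sqrt u$. The noise at its centre is at least $-\sqrt u/2$ with probability $1-o(1)$, by independence. So this box is kept.

Finally, (G1) and (G2) give $\max\|\nabla Z\|=O(u)$ with probability $1-o(1)$. The kept box thus has a grid point with $Z\ge u-O(u^{-3})$. Each sample mean is within $u^{-2}$ of the value of $h$, except with probability $2e^{-cu^3}$, and there are at most $e^{O(u^2)}$ grid points. Hence $h(\hat x)\ge u-O(u^{-2})\ge u-1/u$. ∎

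To prove the theorem, use part 3 of Theorem 1 to choose $\xi$ such that, for large $L$,
$$\mathbb P\big(\max f\le t_L+(\xi-2)/t_L\big)\ge1-\delta/4 .$$
Set $m=m_M$, $\lambda=\log(4/\delta)$ and $u=(t_L-\epsilon+\xi/t_L)/\sqrt{v_M}$.

The side $\ell$ in Lemma 4 satisfies $\ell^m=\lambda/\big(c_m\pi_M(u\sqrt{v_M})\big)$. By (7) and $\epsilon>0$, we have $\ell=o(L)$, so a cube of side $\ell$ fits in $D_M$. By (4) and (5), Lemma 4 applies to $h=f/\sqrt{v_M}$ on this cube. With probability at least $1-\delta$ for large $L$,
$$f(\hat x)\ge t_L-\epsilon+(\xi-2)/t_L\ge\max f-\epsilon .$$
By (7), the number of queries is $O((\ell/\log u)^m)=O(\mathcal T)$.

For the second claim, choose $C'$ so that the failure probability in Theorem 2 is at most $\delta/4$. On the diagonal, $f$ is exactly a $\mathcal{GP}(0,k)$ on a cube of dimension $p$ and side $\Lambda$. Apply the first claim to this cube, with the trivial group and confidence parameter $\delta/2$. Its constants do not depend on $n$. ∎

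### A.7 Proof of Theorem 4: lower bound on sample complexity

Suppose a learner succeeds with probability at least $1-\delta$ using $T$ queries, and write $x_{T+1}=\hat x$. Choose $\xi$ so that the right side of (8) is less than $(1-\delta)/2$. Put
$$a=t_L-\epsilon+\xi/t_L-1/\log L .$$

For an $H$-cell $Q$, let $Q^+=\{x:\mathrm{dist}(Gx,Q)<R\}$, and let $E_Q$ be the event that $x_t\in Q^+$ for some $t\le T+1$.

For large $L$, with probability at least $(1-\delta)/2$ all of the following hold: the learner succeeds, $\max f\ge t_L+\xi/t_L$, the conclusion of Lemma 2 holds, and $\max|f-f^R|\le1/\log L$. Lemma 2 then places $\hat x$ within distance 1 of a cell $Q$ with $\max_Qf^R\ge a$. Therefore
$$\frac{1-\delta}2\le\sum_{H\text{ leading}}\ \sum_{H\text{-cells }Q}\mathbb P\big(E_Q,\ \max_Qf^R\ge a\big).\tag{13}$$

The two events in each term are independent. To decide $E_Q$, run the learner until it first selects a point of $Q^+$. This uses only $\Delta$, the noise, the learner's own randomness, and values of $f^R$ outside $Q^+$. All of these are jointly independent of $f^R$ on $Q$, because $k^R$ has range $R$.

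Each point lies in $Q^+$ for at most $CR^{m_H}$ of the $H$-cells. Hence $\sum_Q\mathbb P(E_Q)\le C(T+1)R^{m_H}$. With (6), inequality (13) becomes
$$\frac{1-\delta}2\le C(T+1)\sum_{H\text{ leading}}R^{m_H}\pi_H(a).$$
By (7), the terms with $|H|=|M|$ are $\Theta(1/\mathcal T)$. The other terms have $m_H>m_M$ and are smaller by a power of $L$. Thus $T\ge c\mathcal T$. ∎

### A.8 Proof of Proposition 1: quasi-invariant and normalised kernels

Put $w_H=(1-\gamma)v_H+\gamma$ in part 1 and $w_H=1$ in part 2, and write $w=w_{\{e\}}$. In both cases the process has variance at most $w_H+o(1)$ on $A_H$, and a bounded expected maximum on unit balls. For part 2 this uses $k_G(x,x)\ge1/|G|$.

The following bounds hold with probability tending to one.

- By (G1) and a union bound, the maximum on $A_H$ is at most $\sqrt{(2m_Hw_H+o(1))\log L}$.
- The non-generic points of $A_{\{e\}}$ are covered by $O(L^{d-1/2})$ unit balls. The maximum on them is at most $\sqrt{((2d-1)w+o(1))\log L}$.
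- By (4), (5) and (G4), the maximum on $D_{\{e\}}$ is at least $\sqrt{(2dw-o(1))\log L}$. In part 1 we apply (4) and (5) to the invariant summand and then add the independent stationary summand.

In part 2, these bounds exclude every $A_H$ with $H\ne\{e\}$, and also the non-generic points of $A_{\{e\}}$. This proves the claim.

In part 1, the kernel equals $k$ on the diagonal, so the maximum there is $\sqrt{(2+o(1))\log L}$. If $m_H=1$, then $V_H$ is the diagonal and $m_Hw_H\le1$.

Suppose $m=m_H$ satisfies $1<m<d$, and put $\vartheta=(d-m)/(d-1)\in(0,1)$. A permutation group with $m$ orbits has order at most $(d-m+1)!$. It follows that
$$mv_H\le\vartheta+(1-\vartheta)\,d/d!\,.$$
Indeed, for $d=3$ the left side is at most $2/3$ and the right side is $3/4$. For $d\ge4$, the left side is at most $2/d\le\vartheta$ when $m=2$, and at most $1/d\le\vartheta$ when $m\ge3$.

Since $m=\vartheta+(1-\vartheta)d$, we obtain $m_Hw_H\le\vartheta+(1-\vartheta)\,dw$. This is strictly less than $\max(1,dw)$ whenever $dw\ne1$.

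If $dw<1$, every maximiser therefore lies in some $A_H$ with $m_H=1$, and so within $|G|\log L$ of the diagonal. If $dw>1$, every maximiser is generic. Finally, $dw$ increases with $\gamma$ and equals 1 exactly at $\gamma=\gamma_c$. ∎
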